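\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\gs}{\gamma^\star}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{A Short Convergence Proof for Reduced Model Selection\\
in the Cross-Entropy Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cross-entropy (CE) method tunes an importance sampling (IS) proposal for
a rare event. H\'eas introduced a version that selects a cheap certified
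approximation of the score function at each iteration. His main theorem states
that it reaches the optimal proposal within the iteration bound of the
standard method, and that its intermediate variances are minimal given the
approximation. The original proof passes to a limiting deterministic algorithm
and imports the convergence analysis of the standard method. We give a direct,
self-contained proof. The iteration bound follows from one inequality between
order statistics, valid at every sample size. Minimality is witnessed by one
explicit score. A single uniform law of large numbers handles all the fitted
proposals, so no quantile, error bound or intermediate set has to converge.
\end{abstract}

\noindent\textbf{Key words.} Rare event simulation, importance sampling,
cross-entropy method, certified error bound, order statistics.

\section{Introduction}

The CE method \cite{R97} approaches a rare event through a sequence of less
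rare ones. At each stage it draws a sample, reads a threshold from the sampled
scores, and fits the next proposal to the points above that threshold. Homem-de-Mello
and Rubinstein \cite{HR02} adapted the sample size and the quantile level so
that the threshold rises by a fixed amount per stage, and proved convergence.

When each score requires solving a partial differential equation, one would
like to use reduced models instead. Peherstorfer, Kramer and Willcox \cite{PKW}
use them to initialize the method. H\'eas \cite{H} uses them inside the loop,
chosen according to certified error bounds, and shows in
\cite[Theorem~5.2]{H} that the guarantees of the standard method survive.

How much analysis does this theorem need? The proof in \cite{H}, the only one
we know, first shows that the empirical quantiles, error bounds, sets and
optimizers converge to deterministic counterparts. For the quantiles and the
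optimizers it relies on \cite{HR02}. It then analyzes the limiting recursion
and transfers the conclusion back to the samples.

We remove this round trip. The algorithm's error bound is a maximum over the
very points that define its quantile. It therefore certifies the
\emph{empirical} quantile exactly, and the iteration count becomes a
deterministic matter. The fitted proposals are then controlled by a law of
large numbers that is uniform in the threshold, so it does not matter which
thresholds are chosen. Finally, we exhibit a worst-case score that proves the
minimality which \cite{H} asserts by construction.

The tools are not new. The quantile comparison and the variance computation
are those of \cite[Remark~1 and Appendix~D]{H}, the former applied here to the
sample itself. Heinkenschloss et al.\ \cite{HKTW} use similar comparisons to
enlarge a risk region by the error of a reduced model. Our law of large numbers
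is the classical covering argument \cite[Chapter~19]{vdV}, used for adaptive IS
in \cite{DP}. Uniform integrability of IS weights appears in \cite{MPS}.

Section~\ref{sec:ingr} sets up the problem and Section~\ref{sec:algo} recalls
the algorithm. Section~\ref{sec:analysis} states the theorem and proves it,
with the law of large numbers in Appendix~\ref{app:lln}. The original statement
leaves some terms informal, and we give them the meaning they have in the
original proof. Appendix~\ref{app:ex}, which the proof does not use, shows that
two stronger readings are false.

\section{Rare Event Estimation with Approximate Scores}\label{sec:ingr}

Let $\mu$ be a probability density on $\R^p$ and $\phi:\R^p\to\R$ a score
function. All sets, functions and tie-breaking rules are measurable. We write
$\langle f,\mu\rangle=\int f\mu$, $p_C=\langle\one_C,\mu\rangle$ and
$\supp(\mu)=\{\mu>0\}$. The goal is to estimate $p_A>0$, where
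$A=\{\phi\ge\gs\}$.

\subsection{First Ingredient: the Cross-Entropy Objective}

Given i.i.d.\ points $z_1,z_2,\dots$ with density $\nu$, put
\[
 S_nf=\frac1n\sum_{i=1}^n f(z_i)\frac{\mu(z_i)}{\nu(z_i)} .
\]
The IS estimator of $p_A$ is $S_n\one_A$. Its squared coefficient of variation
(SCV) is $\mathbb{E}[(S_n\one_A-p_A)^2]/p_A^2$. Proposals are taken from a
family $\V=\{\nu^\theta:\theta\in\Theta\}$. For a set $C$, define
\[
 \nu_C^\star=\frac{\one_C\,\mu}{p_C},\qquad
 L_C(\theta)=\langle\one_C\ln\nu^\theta,\mu\rangle,\qquad
 \hat L_{C,n}(\theta)=S_n(\one_C\ln\nu^\theta).
\]
To \emph{fit on $C$} is to maximize $\hat L_{C,n}$ over $\Theta$. The optimal
proposals are those with parameter in $\Theta^\star=\arg\max L_A$.

\subsection{Second Ingredient: Approximations and Error Bounds}

We are given scores $\phi^{(1)},\dots,\phi^{(K)},\phi^{(K+1)}=\phi$ and
computable bounds
\[
 |\phi(x)-\phi^{(k)}(x)|\le\epsilon_k(x),\qquad \epsilon_{K+1}=0 .
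\]
The constant $c$ of \cite{H} is absorbed in $\epsilon_k$.

\section{Recipe for Selecting Reduced Models}\label{sec:algo}

Stage $j$ has a proposal $\nu_j$, a sample $z_1,\dots,z_{m_j}$ from it, a
quantile parameter $\rho_j$ and a level $k_j$. The empirical
$(1-\rho_j)$-quantile $\gamma_j(f)$ of a function $f$ is the
$\lceil\rho_jm_j\rceil$-th largest of $f(z_1),\dots,f(z_{m_j})$. Put
\[
 q_j=\gamma_j(\phi^{(k_j)}),\qquad
 a_j=\max_{i\le m_j}\epsilon_{k_j}(z_i),\qquad
 g_j=\gamma_j(\phi).
\]
The quantity $g_j$ is used only in the analysis.

\medskip
\noindent\textbf{Algorithm 1} (\cite[Algorithms 4 and 5]{H}).
The inputs are $m$, $\rho\in(0,1)$, $\delta>0$ and $\nu_0$.
\begin{enumerate}
\item Set $j=0$ and $(m_0,\rho_0,k_0)=(m,\rho,1)$. Draw $m$ points from $\nu_0$.
\item While $q_j-a_j<\gs$, increase $j$ by one and do the following.
 \begin{enumerate}
 \item With the sample of stage $j-1$, fit $\nu_j=\nu^{\theta_j}$ on the
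 relaxed set
 \[
  B_j=\bigl\{\phi^{(k_{j-1})}\ge\min(q_{j-1}-2a_{j-1},\ \gs+a_{j-1})\bigr\}.
 \]
 \item Draw $m_{j-1}$ points from $\nu_j$. Starting from their previous
 values, adapt $m_j,\rho_j,k_j$ until
 \begin{equation}\label{eq:accept}
  q_j\ge\bar\gamma:=\min(\gs+a_j,\ q_{j-1}+2a_{j-1}+\delta)
  \quad\text{and}\quad a_j\le a_{j-1}.
 \end{equation}
 \end{enumerate}
\item Set $J=j+1$. With the sample of stage $J-1$, fit $\nu_J=\nu^{\theta_J}$
on $A$. Return $\nu_J$ and the IS estimate from $m_{J-1}$ new draws of $\nu_J$.
\end{enumerate}

The set $B_j$ is denoted by $\hat A_j^{(k_{j-1})}$ in \cite{H}. While
\eqref{eq:accept} fails, step 2(b) tries the levels in increasing order. A
level $k\le K$ is passed over unless $a_j\le a_{j-1}$ and a statistic $\varpi$
is positive.\footnote{This is the rule stated in \cite[Section~5.4.1]{H}. The
pseudocode there does not say explicitly that a level with $a_j>a_{j-1}$ is
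passed over.} We need only one property of $\varpi$, immediate from its
definition in \cite[(4.6)]{H}: if it is positive, some sample point has
$\phi^{(k)}\ge\bar\gamma$. Lowering $\rho_j$ then achieves \eqref{eq:accept}.
At level $K+1$ the sample is enlarged until such a point appears.

\section{Asymptotic Analysis}\label{sec:analysis}

\subsection{Assumptions}

\noindent\textbf{Assumption A.} $\supp(\mu)\subseteq\supp(\nu)$ for every
$\nu\in\V\cup\{\nu_0\}$.

\smallskip
\noindent\textbf{Assumption B.} The parameter set $\Theta$ is a compact metric
space. For almost every $x$, the map $\theta\mapsto\ln\nu^\theta(x)$ is
continuous. There is a real function $h$ with $\langle h,\mu\rangle<\infty$
and $|\ln\nu^\theta|\le h$ for all $\theta$.

\smallskip
These are the assumptions of \cite{H}, where ``almost every $x$'' is misprinted
as ``almost every $\theta$''. We also take $A$ to be rare for the initial
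proposal, that is, $\langle\one_A,\nu_0\rangle<\rho$. This is implicit in
\cite{H}, since the bound \eqref{eq:Jmax} below could otherwise be negative.

\subsection{Previous Results}

The standard method is the case $K=0$. It enforces the progress condition
\begin{equation}\label{eq:progress}
 g_j\ge\min(\gs,\ g_{j-1}+\delta),\qquad j\ge1,
\end{equation}
and fits $\nu_j$ on $\hat A_j=\hat A_j[\phi]\supseteq A$, where
\[
 \hat A_j[f]=\{f\ge\min(\gamma_{j-1}(f),\gs)\}.
\]
According to \cite{HR02}, it converges in at most
\begin{equation}\label{eq:Jmax}
 \hat J_{\max}=\Bigl\lceil\frac{\gs-g_0}{\delta}\Bigr\rceil+1
\end{equation}
iterations. We do not use this result.

\subsection{The Result}

\begin{theorem}[{H\'eas \cite[Theorem 5.2]{H}}]\label{thm:main}
Under Assumptions A and B, Algorithm~1 has the following properties as
$m_j\to\infty$.
\begin{itemize}
\item Almost surely, it stops after $J\le\hat J_{\max}$ iterations and
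$\dist(\theta_J,\Theta^\star)\to0$.
\item If $1\le j<J$ and $\nu^\star_{B_j}\in\V$, then
$\KL(\nu^\star_{B_j}\|\nu_j)\to0$ almost surely. With $m_j$ draws from the
limiting proposal $\nu^\star_{B_j}$, the SCV is
\begin{equation}\label{eq:scv}
 \frac{p_{\hat A_j\setminus A}+p_{B_j\setminus\hat A_j}}{m_j\,p_A},
\end{equation}
and no feasible set gives a smaller value. If $\nu_A^\star\in\V$, then
$\KL(\nu_A^\star\|\nu_J)\to0$ almost surely, and the limiting proposal has
SCV zero.
\end{itemize}
\end{theorem}

Here $\KL$ is the Kullback--Leibler divergence. When the optimizer
$\theta^\star$ is unique, the first statement gives
$\theta_J\to\theta^\star$. Three terms need a precise meaning.

\emph{The limit.} As in \cite[Appendix~C]{H}, the sample of a stage grows along
an infinite i.i.d.\ sequence, the earlier stages being fixed. The choices of
$\rho_j$ and $k_j$, and the decision to stop, may vary as it grows. Thus the
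convergence claim says that, almost surely, for every $j$ and $\varepsilon>0$
there is a finite $n_j$, not depending on $m_j$, such that
$\dist(\theta_J,\Theta^\star)\le\varepsilon$ whenever $J=j+1$ and
$m_j\ge n_j$. Corollary~\ref{cor:joint} also lets all stages grow together.

\emph{The SCV.} As in \cite[Appendix~D]{H}, the SCV attached to a set $C$ is
computed with the limiting proposal $\nu_C^\star$.

\emph{Feasibility.} As in \cite[Sections~5.3, 5.4.2 and Appendix~B]{H}, we
compare sets that must contain the standard set in the worst case, given the
sample, the quantile parameter, the approximation and its error bound.
Precisely, $C$ is feasible at iteration $j$ if stage $j-1$ satisfies
\eqref{eq:progress} (no condition if $j=1$) and $C\supseteq\hat A_j[f]$ for
every score $f$ with $|f-\phi^{(k_{j-1})}|\le a_{j-1}$.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\Delta(n)$ be the supremum of $|\hat L_{C,n}(\theta)-L_C(\theta)|$ over
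all $\theta\in\Theta$ and all sets $C=\{\phi^{(k)}\ge t\}$, with $k\le K+1$ and
$t\in\R$. Lemma~\ref{lem:lln} shows that $\Delta(n)\to0$ almost surely, for
every proposal. Write $\Delta_j$ for $\Delta(m_j)$ at stage $j$. Each
$\theta_j$ is fitted on a set $C$ of this form, namely $B_j$ or $A$. Comparing
$\theta_j$ with any other parameter gives
\begin{equation}\label{eq:gap}
 \max_\Theta L_C-L_C(\theta_j)\le2\Delta_{j-1}.
\end{equation}

\subsubsection{First Statement: Convergence}

\begin{proposition}\label{prop:stop}
At every sample size, almost surely, Algorithm~1 satisfies \eqref{eq:progress}
and stops with $J\le\max(2,\hat J_{\max})$.
\end{proposition}

\begin{proof}
Step 2(b) changes level at most $K$ times. At level $K+1$ we have $a_j=0$ and
$\bar\gamma\le\gs$, so the step ends once a point falls in $A$. This happens
almost surely by Assumption~A.

On the sample of stage $j$, the functions $\phi$ and $\phi^{(k_j)}$ differ by
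at most $a_j$. So do their order statistics: $|g_j-q_j|\le a_j$. Subtracting
$a_j$ in \eqref{eq:accept} and using $a_j\le a_{j-1}$, we get for $j\ge1$
\[
 g_j\ \ge\ q_j-a_j\ \ge\ \min(\gs,\ q_{j-1}+a_{j-1}+\delta)
 \ \ge\ \min(\gs,\ g_{j-1}+\delta).
\]
This proves \eqref{eq:progress} and, by induction,
$q_j-a_j\ge\min(\gs,g_0+j\delta)$. The loop has therefore ended by the first
$j\ge1$ with $g_0+j\delta\ge\gs$.
\end{proof}

Almost surely, for all large $m_0$, the fraction of initial points in $A$ is
below $\rho$. Then $g_0<\gs$, so $\hat J_{\max}\ge2$ and $J\le\hat J_{\max}$.

By \eqref{eq:gap} with $C=A$, the gap $\max L_A-L_A(\theta_J)$ tends to zero
almost surely. By dominated convergence, $L_A$ is continuous on the compact set
$\Theta$, so this gap is bounded away from zero outside any neighborhood of
$\Theta^\star$. Hence $\dist(\theta_J,\Theta^\star)\to0$. \qed

\subsubsection{Second Statement: Minimal Squared Coefficient of Variation}

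Fix $1\le j<J$ and write $\psi=\phi^{(k_{j-1})}$, $q=q_{j-1}$, $a=a_{j-1}$. The
loop did not end at stage $j-1$, so $q-a<\gs$ and $B_j=\{\psi\ge q-2a\}$.

\begin{proposition}\label{prop:min}
At every sample size, $B_j$ is the smallest feasible set.
\end{proposition}

\begin{proof}
If $|f-\psi|\le a$ on the sample, then $\min(\gamma_{j-1}(f),\gs)\ge q-a$, and
so
\begin{equation}\label{eq:incl}
 \hat A_j[f]\setminus B_j\subseteq\{f-\psi>a\}.
\end{equation}
Together with Proposition~\ref{prop:stop}, this shows that $B_j$ is feasible.
Conversely, take $f=T\circ\psi$, where
\[
 T(s)=\max\bigl(s-a,\ \min(s+a,\ q-a)\bigr).
\]
Then $|f-\psi|\le a$. Since $T$ is nondecreasing,
$\gamma_{j-1}(f)=T(q)=q-a<\gs$. Since $T(s)\ge q-a$ exactly when $s\ge q-2a$,
we get $\hat A_j[f]=B_j$. So every feasible set contains $B_j$.
\end{proof}

We have $A\subseteq\hat A_j\subseteq B_j$ up to a $\mu$-null set. If $a$ is a
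global error bound, the second inclusion is \eqref{eq:incl} with $f=\phi$. For
the empirical bound it follows from $\nu^\star_{B_j}\in\V$ and Assumption~A,
which give $\supp(\mu)\subseteq B_j$; Remark~\ref{rem:free} avoids this use of
the hypotheses.

Now let $C\supseteq A$ up to a $\mu$-null set. Under $\nu_C^\star$, each term
of the IS estimator is $p_C$ times a Bernoulli variable with parameter
$p_A/p_C$. The SCV for $m_j$ draws is therefore
\[
 \frac{p_C-p_A}{m_j\,p_A}.
\]
This equals \eqref{eq:scv} for $C=B_j$ and zero for $C=A$. It increases with
$C$, so Proposition~\ref{prop:min} gives minimality.

Finally, let $C$ be the set on which $\nu_j$ is fitted, allowing $j=J$. If
$\nu_C^\star=\nu^{\theta'}\in\V$, then \eqref{eq:gap} gives
\[
 p_C\,\KL(\nu_C^\star\|\nu_j)=L_C(\theta')-L_C(\theta_j)\le2\Delta_{j-1}.
\]
Since $p_C\ge p_A$, the divergence tends to zero almost surely. This completes
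the proof of the theorem. \qed

\subsection{Complements}

\begin{corollary}\label{cor:joint}
If the whole algorithm is run with initial size $m\to\infty$, the limits in
Theorem~\ref{thm:main} hold in probability. The runs can be realized on one
probability space on which these limits hold almost surely.
\end{corollary}

\begin{proof}
All the conclusions follow once
$D_m=\one_{\{g_0\ge\gs\}}+\max_{j<J}\Delta_j$ tends to zero. Choose $s$ with
$\langle\one_{\{\phi\ge s\}},\nu_0\rangle>\rho$. Then $s\le g_0<\gs$ with
probability tending to one, and on this event $J$ is at most a constant $N$.
Since $m_j\ge m$, Lemma~\ref{lem:lln}, applied conditionally on the earlier
stages, gives $\Prob(D_m>\varepsilon)\le o(1)+N\,r_\varepsilon(m)\to0$.

For the last claim use Skorokhod's construction. Realize each $D_m$ by applying
its quantile function to one common uniform variable, and draw the run
conditionally on $D_m$.
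\end{proof}

\begin{remark}\label{rem:free}
Together, Assumption~A and $\nu_C^\star\in\V$ force $p_C=1$, so the hypotheses
of the second statement in \cite{H} are very restrictive. Neither is needed for
Proposition~\ref{prop:min}. Neither is needed for \eqref{eq:scv} in the limit,
provided $\supp(\mu)\subseteq\supp(\nu_{j-1})$.

Indeed, for $\eta\in(0,1)$ choose $t$ with
$p_{\{\phi-\psi>t\}}\le\eta\le p_{\{\phi-\psi\ge t\}}$. Almost surely some
sample point falls in $\{\phi-\psi\ge t\}$, and from then on $a\ge t$. There
are finitely many possible $\psi$, so \eqref{eq:incl} shows that
$e=p_{\hat A_j\setminus B_j}\to0$ almost surely. For $n$ draws from
$\nu^\star_{B_j}$, the Bernoulli computation gives the SCV
\[
 \frac{p_{A\cap B_j}\,p_{B_j\setminus A}}{n\,p_A^2}
 +\frac{p_{A\setminus B_j}^2}{p_A^2}.
\]
This differs from \eqref{eq:scv}, with $n$ in place of $m_j$, by at most
$2e/p_A^2$.
\end{remark}

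\section{Conclusion}

The progress condition, the iteration bound and the minimality of the relaxed
set are finite-sample facts about order statistics. Large samples are needed
to make the empirical CE objective accurate, and one uniform estimate does this
for every set that the algorithm can choose. Theorem~\ref{thm:main} therefore
needs no analysis of a limiting algorithm.

\appendix

\section{A Uniform Law of Large Numbers}\label{app:lln}

We use the scalar strong law in Chung's form \cite{C51} (see also
\cite[Section~1]{WLR}). Let $W_1,W_2,\dots$ be i.i.d., with law in a family on
which $\mathbb{E}[|W_1|\one_{\{|W_1|>M\}}]\to0$ uniformly as $M\to\infty$.
Then, for each $\varepsilon>0$, uniformly on that family,
\[
 \Prob\Bigl(\sup_{n\ge m}\Bigl|\frac1n\sum_{i\le n}W_i-\mathbb{E}W_1\Bigr|
 >\varepsilon\Bigr)\longrightarrow0\qquad(m\to\infty).
\]
For a single law this is Kolmogorov's strong law, which suffices for
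Theorem~\ref{thm:main}. The uniformity serves only Corollary~\ref{cor:joint}.

\begin{lemma}\label{lem:lln}
Under Assumptions A and B, for every $\varepsilon>0$,
\[
 r_\varepsilon(m):=\sup_{\nu\in\V\cup\{\nu_0\}}
 \Prob_\nu\Bigl(\sup_{n\ge m}\Delta(n)>\varepsilon\Bigr)\longrightarrow0
 \qquad(m\to\infty).
\]
In particular, $\Delta(n)\to0$ almost surely for each such $\nu$.
\end{lemma}

\begin{proof}
Every such $\nu$ is at least $\nu_-=\min(\nu_0,e^{-h})$, which is positive on
$\supp(\mu)$. For $f\in L^1(\mu)$, the variable $W=f(z)\mu(z)/\nu(z)$ has mean
$\langle f,\mu\rangle$, and
\[
 \mathbb{E}_\nu\bigl[|W|\one_{\{|W|>M\}}\bigr]
 \le\bigl\langle|f|\one_{\{|f|\mu>M\nu_-\}},\mu\bigr\rangle\longrightarrow0
 \qquad(M\to\infty).
\]
So the strong law for $S_nf$ holds uniformly in $\nu$.

Fix $u=\phi^{(k)}$ and $\eta>0$. As $h\mu$ is a finite measure, there are
$-\infty=t_0<\dots<t_I=\infty$ with
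$\langle h\one_{\{t_{i-1}<u<t_i\}},\mu\rangle\le\eta$ for each $i$. By dominated
convergence and compactness, $\Theta$ is covered by finitely many balls $U_l$,
with centers $\vartheta_l$, for which
$\omega_l=\sup_{\theta\in U_l}|\ln\nu^\theta-\ln\nu^{\vartheta_l}|$ satisfies
$\langle\omega_l,\mu\rangle\le\eta$. For $t\in(t_{i-1},t_i]$ and
$\theta\in U_l$, the function $f=\one_{\{u\ge t\}}\ln\nu^\theta$ obeys
$|f-F|\le G$, where
\[
 F=\one_{\{u\ge t_i\}}\ln\nu^{\vartheta_l},\qquad
 G=h\one_{\{t_{i-1}<u<t_i\}}+\omega_l,\qquad \langle G,\mu\rangle\le2\eta .
\]
Consequently
\[
 |S_nf-\langle f,\mu\rangle|
 \le|S_nF-\langle F,\mu\rangle|+|S_nG-\langle G,\mu\rangle|+4\eta .
\]
Only finitely many pairs $(F,G)$ occur as $k$, $i$ and $l$ vary. Take
$\eta=\varepsilon/8$ and apply the strong law to these functions.
\end{proof}

\section{Two Stronger Readings That Fail}\label{app:ex}

Both examples have $p=1$, $\nu_0=\mu$ and $\rho=1/4$, and satisfy Assumptions A
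and B.

\paragraph{Almost sure convergence along independent runs.}
Take $K=0$, $\phi(x)=x$, $\gs=\delta=3$, $\mu=\mathcal N(0,1)$ and
$\V=\{\mathcal N(\theta,1/4):0\le\theta\le10\}$. The optimizer is the mean of
$\nu_A^\star$, which is less than $4$. With probability tending to one,
$0\le g_0<3$. Then $J=2$, and $\theta_2$ is the projection on $[0,10]$ of the
weighted mean of the stage-1 points in $A$.

Uniformly in $\theta_1$, as $z\to\infty$, the weight $w(z)=\mu(z)/\nu_1(z)$ is
$e^{3z^2/2+O(z)}$, and the tail of $\nu_1$ beyond $z$ is $e^{-2z^2+O(z)}$. So,
with probability $m^{-1/2+o(1)}$, one of the first $m$ points exceeds
$(\frac34\ln m)^{1/2}$. For large $m$ the sample is then not enlarged. This
point contributes at least $m^{9/8+o(1)}$ to $\sum_{z_i\in A}w(z_i)(z_i-4)$,
while the negative terms total $O(m)$. Hence $\theta_2\ge4$. These
probabilities are not summable in $m$. By the second Borel--Cantelli lemma,
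independent runs with $m=1,2,\dots$ almost surely give $\theta_2\ge4$ infinitely
often.

\paragraph{The SCV formula for the finite-sample proposal.}
Take $\nu^\theta(x)\propto e^{-|x|^\theta}$ for $1\le\theta\le3$, and let $\mu$
be the member with $\theta=2$. Let $\phi=\tanh$, $\gs=0.9$, $\phi^{(1)}=0$ and
$\epsilon_1=1$. Then $B_1=\R$ and $\nu^\star_{B_1}=\mu\in\V$. The parameter
$\theta_1$ is the maximum likelihood estimator. By its asymptotic normality, it
exceeds $2$ with probability tending to $1/2$. In that case
$\int_A\mu^2/\nu_1=\infty$, so the SCV under $\nu_1$ is infinite. Formula
\eqref{eq:scv} must therefore refer to the limiting proposal.

\end{document}
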